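\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}[theorem]{\bf Lemma}
\newtheorem{remark}{\bf Remark}
\newenvironment{pf}{\noindent{\bf Proof: }}{\hfill$\blacksquare$\par\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}

\begin{document}
\title{Equilibrium and Worst-Case Limits of Control under Bus-off Attacks in CAN Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a bus-off attack, a compromised node of a controller area network (CAN) collides with the messages of a victim until the victim's error counter disconnects it. Tang, Shao, Song and Gupta modeled this as a linear-quadratic-Gaussian game whose closed-loop attacker has one attempt per message. Their condition for bounded equilibrium cost is $p(1-p)>\rho_{\min}$, where $p$ is the collision probability and $\rho_{\min}$ is the critical value of a modified Riccati equation. No $p$ satisfies it once $\rho_{\min}\ge1/4$. We remove this obstruction by redesigning the transmitter and telling the controller the schedule in advance. Against attackers who see only message timing, the dominant attack and the law of the bus-off time stay the same, and bounded equilibrium cost is attainable if and only if $p\varrho(A)^2<1$, where $\varrho(A)$ is the spectral radius of the plant. Thus a small $p$ covers every stabilizable plant. We then allow adaptive attackers who see the state and need not play the equilibrium. For the original Bernoulli transmitter we give a sufficient condition for bounded cost, and a family of plants for which it is necessary. For arbitrary defenders of an unstable plant, bounded cost requires $\varrho(A)^2<2$, and it limits the growth exponent of the typical bus-off time to a value given by the binary entropy function. Both limits are tight when one message can cancel the unstable modes. The cost is assumed detectable and the noise nondegenerate.
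\end{abstract}

\section{Introduction}
Every node of a controller area network (CAN) keeps an error counter. A failed transmission raises it by a fixed penalty, a successful one lowers it by one, and the node leaves the bus when the counter reaches a threshold. The rule is meant to silence faulty hardware, but a compromised node can turn it against a healthy one. The attacker sends a frame with the victim's identifier and different contents at the moment when the victim transmits. The collision destroys the message and raises the victim's counter.

Since the attacker must guess when the victim will transmit, random timing is a natural defense. This defense has a price when the victim closes a feedback loop. Messages are hard to anticipate only if they are spread out, while an unstable plant cannot wait long for them. We study how far these two demands can be met together.

\subsection{Related Works}
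Cho and Shin \cite{cho} demonstrated the attack in 2016. In 2021, Tang, Shao, Song and Gupta \cite{tang} introduced the game studied here. Their transmitter sends with probability $p$ in each slot. Among attackers with independent, identically distributed (i.i.d.) waiting times, they identify a dominant one, which attacks immediately after each message. They derive a linear best response and state that its average cost is finite if $p(1-p)>\rho_{\min}$. Here $\rho_{\min}$ is the critical arrival probability for control with i.i.d.\ losses \cite{sinopoli,schenato}. In 2023, Adhikary et al.\ \cite{adhikary} reduced the success probability of bus-off attacks by skipping and reordering control tasks, subject to a Lyapunov constraint.

Outside CAN, stability under denial of service has been studied for attacks of bounded frequency and duration \cite{depersis} and for mixtures of random and malicious losses \cite{cetinkaya17}. Cetinkaya et al.\ \cite{cetinkaya20} used random transmission times to protect consensus from jamming. For a fixed Markov loss process, stabilizability can be tested by the theory of jump linear systems \cite{costa}. In our problem the defender designs the process and the attacker reacts to it.

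Two earlier ideas lie behind Theorem~\ref{thm:nash}. Park and Sahai \cite{park} showed that the critical erasure probability in Kalman filtering depends only on the spectral radius unless eigenvalues form cycles, and that nonuniform sampling breaks such cycles. Ramnarayan, Ranade and Sahai \cite{ramnarayan} showed that advance knowledge of erasures can be valuable in the dual control problem. In the bus-off game the defender can obtain this knowledge, because its own schedule determines what the dominant attack destroys.

\subsection{Contributions of this paper}
We extend the dominance result of \cite{tang} to history-dependent attackers and to a larger class of transmitters. Within this class, and for a controller that knows the schedule, we replace $p(1-p)>\rho_{\min}$ by the exact condition $p\varrho(A)^2<1$. We also show that knowledge of the schedule cannot be dispensed with.

An equilibrium guarantee says nothing about an attacker who aims at the plant rather than at the counter. For the transmitter and controller information of \cite{tang}, we give a condition under which one constant gain withstands every attacker with one attempt per message. Finally, we bound the instability and the bus-off exponent that any defender can achieve against such attackers. We match both bounds when the input matrix of the unstable part has full row rank. We know of no earlier exact tradeoff between these two quantities.

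\subsection{Outline}
Section~\ref{sec:pf} gives the model and the main results, and Section~\ref{sec:pre} collects three estimates. Sections~\ref{sec:dom} and~\ref{sec:nash} construct the equilibrium. Sections~\ref{sec:bern} and~\ref{sec:limit} treat arbitrary attackers. Section~\ref{sec:app} evaluates the results for the CAN penalty, and Section~\ref{sec:con} concludes.

\section{Problem Formulation}\label{sec:pf}
In slot $t\ge0$, the variables $\alpha_t,\beta_t\in\{0,1\}$ indicate a message of the transmitter and an attempt of the attacker. A message is delivered if $\delta_t:=\alpha_t(1-\beta_t)=1$, and it collides if $\alpha_t=\beta_t=1$. The plant is
\begin{equation}\label{eq:plant}
x_{t+1}=Ax_t+\delta_tBu_t+v_t,
\end{equation}
with $x_0$ fixed and $v_t$ i.i.d.\ $\mathcal N(0,\Sigma_v)$. The control costs are
\[
J_C^T=\E\sum_{t<T}\bigl(x_t^\top Qx_t+\delta_tu_t^\top Ru_t\bigr),\quad
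J_C^\infty=\limsup_{T\to\infty}\frac{J_C^T}{T}.
\]
Throughout, $(A,B)$ is stabilizable, $Q\succeq0$, $(A,Q^{1/2})$ is detectable, $R\succ0$ and $\Sigma_v\succ0$. We put
\[
w=\varrho(A)^2
\]
and assume $w\ge1$, since otherwise zero input has finite cost.

Choose coordinates $x=(z,y)$ with $A=\operatorname{diag}(A_u,A_s)$, where $A_s$ is Schur stable and the $\nu$ eigenvalues of $A_u$ have modulus at least one. The rows of $B$ that act on $z$ form $B_u$, and $(A_u,B_u)$ is controllable. Let $d\le\nu$ be the degree of the minimal polynomial of $A_u$. Let $M$ be the product of the moduli of its $d$ roots.

The critical value $\rho_{\min}$ is the infimum of those $r\in(0,1)$ for which some $P\succ0$ and $K$ satisfy
\begin{equation}\label{eq:mare}
(1-r)A^\top PA+r(A+BK)^\top P(A+BK)\prec P.
\end{equation}
By \cite[Lemma 5.4]{schenato},
\begin{equation}\label{eq:rho}
1-1/w\le\rho_{\min}\le1-|\det A_u|^{-2},
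\end{equation}
with equality on the right when $B$ has rank one.

Let $\tau_1<\tau_2<\cdots$ be the slots of the messages. Put $\tau_0=-1$ and $\alpha_{-1}=1$, and call $k_i=\tau_i-\tau_{i-1}$ the $i$th \emph{gap}. As in the closed-loop model of \cite{tang}, the attacker may make at most one attempt in each interval $(\tau_{i-1},\tau_i]$. It is \emph{armed} while that attempt is unused. We consider two information structures:
\begin{itemize}
\item In $\Gamma_A$, the action $\beta_t$ is a function of $\alpha^{t-1}=(\alpha_0,\dots,\alpha_{t-1})$ and a private random seed. This class contains the closed-loop attackers of \cite{tang}.
\item In $\bar\Gamma_A\supset\Gamma_A$, it may also depend on $x^t=(x_0,\dots,x_t)$.
\end{itemize}
The error counter starts at $S_0=0$. After message $i$ it equals $S_{i-1}+e_+$ if that message collides, and $\max(0,S_{i-1}-1)$ otherwise, where $e_+$ is a positive integer. The bus-off time, counted in messages, is $\xi=\min\{i:S_i\ge\bar e\}$, and the attacker's cost is $J_A=\E\xi$. Following the infinite-horizon analysis of \cite{tang}, we evaluate $J_C$ as if the node stayed connected.

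A \emph{defender strategy} chooses $(\alpha_t,u_t)$ as a function of $(x^t,\alpha^{t-1},\beta^{t-1})$ and a private seed. The two seeds and the noise are independent. A \emph{$p$-transmitter}, for $p\in(0,1)$, generates finite gaps from the seed alone, in such a way that
\begin{align*}
\PP(k_i=1\mid k_1,\dots,k_{i-1})&=p,\\
\PP(k_i=k\mid k_1,\dots,k_{i-1})&\le p\quad(k\ge2).
\end{align*}
The Bernoulli transmitter of \cite{tang}, with $\alpha_t$ i.i.d.\ of mean $p$, is an example. A controller \emph{without preview} uses $(x^t,\alpha^{t-1})$, as in \cite{tang}. A controller \emph{with preview} also knows the whole schedule $\alpha=(\alpha_t)_t$, which only requires it to share the transmitter's seed. For a fixed transmitter, a Nash equilibrium is a controller $\gamma_C$ and an attacker $\gamma_A$ that are best responses to each other for the costs $J_C^\infty$ and $J_A$.

\subsection{Main Results}
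Let $\gamma_A^*$ be the attack $\beta_t=\alpha_{t-1}$ found in \cite{tang}. It remains dominant in a stronger sense.

\begin{theorem}\label{thm:dom}
Fix a $p$-transmitter and a controller. For every $\gamma_A\in\Gamma_A$ and $m\ge1$,
\begin{equation}\label{eq:dom}
\PP(\xi\le m\mid\gamma_A)\le\PP(\xi\le m\mid\gamma_A^*).
\end{equation}
If the controller has no preview, this holds for every $\gamma_A\in\bar\Gamma_A$. Under $\gamma_A^*$, messages collide independently with probability $p$. If $\theta>0$ and $\kappa:=pe^{\theta e_+}+(1-p)e^{-\theta}<1$, then the right side of \eqref{eq:dom} is at most $me^{-\theta\bar e}/(1-\kappa)$.
\end{theorem}
\begin{pf}See Section~\ref{sec:dom}.\end{pf}

All $p$-transmitters therefore give the same bus-off law under $\gamma_A^*$. They differ greatly in the plants that they can stabilize.

\begin{theorem}\label{thm:nash}
Let $p\in(0,1)$.
\begin{enumerate}
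\item[(a)] If $pw<1$, there are a $p$-transmitter with bounded gaps and a controller $\gamma_C^*$ with preview, linear in $x_t$, such that $J_C^\infty(\gamma_C^*,\gamma_A^*)<\infty$. The pair $(\gamma_C^*,\gamma_A^*)$ is a Nash equilibrium among controllers with preview and attackers in $\Gamma_A$.
\item[(b)] If $pw\ge1$, then $J_C^\infty(\gamma_C,\gamma_A^*)=\infty$ for every $p$-transmitter and every controller, with or without preview.
\end{enumerate}
\end{theorem}
\begin{pf}See Section~\ref{sec:nash}.\end{pf}

By \eqref{eq:rho}, the condition $p(1-p)>\rho_{\min}$ implies $pw<1$. The new condition holds for every plant once $p$ is small, and a small $p$ also delays bus-off. The appendix gives a plant for which no $p$-transmitter works without preview, whatever the value of $p$.

The remaining results do not assume that the attacker plays $\gamma_A^*$. The first keeps the transmitter and the controller information of \cite{tang}.

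\begin{theorem}\label{thm:bern}
Use the Bernoulli transmitter, and suppose that
\begin{equation}\label{eq:robust}
p>\rho_{\min}\quad\text{and}\quad p(1-p)^dM^2>\rho_{\min}.
\end{equation}
Then some constant linear state feedback keeps $\sup_t\E|x_t|^2$ and $J_C^\infty$ bounded, uniformly over $\bar\Gamma_A$.

Conversely, for every $d\ge1$ and $M>1$ there is a single-input plant with these parameters and the following property. Whenever \eqref{eq:robust} fails, some attacker in $\Gamma_A$ forces $J_C^\infty=\infty$ for every controller, even with preview.
\end{theorem}
\begin{pf}See Section~\ref{sec:bern}.\end{pf}

The last result allows every defender strategy. Logarithms are natural, and $h(s)=-s\log s-(1-s)\log(1-s)$. For $1<w<2$, define $s_*\in(0,\frac12)$ and $\theta_*$ by
\begin{equation}\label{eq:theta}
h(s_*)=\log w,\qquad\theta_*=\frac{\log w}{e_+s_*}.
\end{equation}
Let $\gamma_A^s$ be the attacker who, in each slot in which it is armed, makes its attempt with probability $s$. Its waiting times are i.i.d.\ geometric, so it belongs to the class considered in \cite{tang}.

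\begin{theorem}\label{thm:limit}
\begin{enumerate}
\item[(a)] If $w\ge2$, every defender strategy has $J_C^\infty=\infty$ against $\gamma_A^{1/2}$.
\item[(b)] Let $1<w<2$, $\theta>\theta_*$ and $c<\infty$. Against $\gamma_A^{s_*}$,
\[
\PP(\xi>e^{\theta\bar e})\to0\quad\text{as }\bar e\to\infty,
\]
uniformly over defender strategies that satisfy $J_C^T\le cT$ for all $T$ against this attacker. The strategies may depend on $\bar e$.
\item[(c)] Let $1<w<2$ and $0<\theta<\theta_*$, and let $B_u$ have full row rank. There are a defender strategy and a constant $C$ such that
\[
J_C^T\le CT,\qquad\PP(\xi\le m)\le Cme^{-\theta\bar e}
\]
for all $T$, $m$, $\bar e$ and all attackers in $\bar\Gamma_A$.
\end{enumerate}
\end{theorem}
\begin{pf}See Section~\ref{sec:limit}.\end{pf}

Under the rank condition, the largest worst-case median of $\xi$ that is compatible with bounded cost is therefore $e^{(\theta_*+o(1))\bar e}$. We make no claim of a matching upper bound on the mean.

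\section{System Behavior under Message Losses}\label{sec:pre}
The letters $C$ and $c$ denote positive constants that may change from line to line. Since $A_s$ is stable, uniform mean-square bounds on $z_t$ and $u_t$ give one on $x_t$. In the other direction, the cost controls the state.

\begin{lemma}\label{lem:detect}
For all strategies, $\sum_{t=0}^T\E|x_t|^2\le C(1+T+J_C^T)$.
\end{lemma}
\begin{pf}
Choose $G$ so that $A-GQ^{1/2}$ is Schur stable. Then $x_t$ is the state of this stable system driven by $GQ^{1/2}x_t+\delta_tBu_t+v_t$. A stable system has finite $\ell_2$ gain, and $R\succ0$.
\end{pf}

Write $\tilde x_{t,L}=A^Lx_t+\sum_{j<L}A^{L-1-j}v_{t+j}$. This equals $x_{t+L}$ if nothing is delivered in $[t,t+L)$.

\begin{lemma}\label{lem:growth}
Let $w>1$. There is $c_0>0$ such that, for all $t\ge0$ and $L\ge1$,
\[
\PP\bigl(|\tilde x_{t,L}|^2\ge c_0w^L\bigm|\text{both seeds},\,v_0,\dots,v_{t-1}\bigr)\ge\tfrac12.
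\]
Moreover, $|\tilde x_{t,L}|\to\infty$ almost surely as $L\to\infty$.
\end{lemma}
\begin{pf}
Take a complex unit vector $f$ with $f^*A=\lambda f^*$ and $|\lambda|^2=w$. Choose its phase so that $\operatorname{Re}(\lambda^{-1}f^*)\ne0$. Then
\[
\operatorname{Re}(\lambda^{-L}f^*\tilde x_{t,L})=\operatorname{Re}(f^*x_t)+\sum_{j<L}\operatorname{Re}(\lambda^{-1-j}f^*)v_{t+j}.
\]
Conditionally, this is Gaussian, and its variance is at least that of the term $j=0$. Its density is thus uniformly bounded, which gives the first claim. It converges almost surely to a conditionally nondegenerate Gaussian variable, which gives the second.
\end{pf}

\begin{lemma}\label{lem:div}
Let $w>1$ and put $\delta_{-1}=1$. Let $D_{\tau,L}$ be the event that $\delta_\tau=1$ and $\delta_{\tau+1}=\dots=\delta_{\tau+L}=0$. If
\[
\E\bigl[|x_{\tau+1+L}|^2;D_{\tau,L}\bigr]\ge c\,\PP(\delta_\tau=1)
\]
for all $\tau\ge-1$ and $L\ge1$, then $J_C^\infty=\infty$.
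\end{lemma}
\begin{pf}
For fixed $t$ the events $D_{\tau,t-1-\tau}$ are disjoint, so $\E|x_t|^2\ge c\sum_{\tau\le t-2}\PP(\delta_\tau=1)$. If this series diverges, then $\E|x_t|^2\to\infty$. If it converges, there are almost surely finitely many deliveries. Then $|x_t|\to\infty$ almost surely by Lemma~\ref{lem:growth}, and $\E|x_t|^2\to\infty$ by Fatou's lemma. In both cases Lemma~\ref{lem:detect} finishes the proof.
\end{pf}

\section{Attacker's Dominant Strategy}\label{sec:dom}
We prove Theorem~\ref{thm:dom}. Let $\cG_i$ be generated by the attacker's seed, the entire noise sequence and $k_1,\dots,k_i$. Let $\tau_{i-1}+g_i$ be the slot in which the attacker would make its attempt if the transmitter stayed silent after $\tau_{i-1}$. We allow $g_i=\infty$.

For an attacker in $\Gamma_A$, the variable $g_i$ is $\cG_{i-1}$-measurable. The same is true in $\bar\Gamma_A$ when the controller has no preview, because $\cG_{i-1}$ then determines all states up to the next message. The collision indicator is $I_i=\mathbf 1\{k_i=g_i\}$, so
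\[
\pi_i:=\PP(I_i=1\mid\cG_{i-1})\le p.
\]
Using fresh randomness, change each value $I_i=0$ to one with probability $(p-\pi_i)/(1-\pi_i)$. The resulting sequence dominates $(I_i)$ and is i.i.d.\ with mean $p$. This is the law of the collisions under $\gamma_A^*$, for which $g_i=1$. The counter is nondecreasing in each $I_i$, so \eqref{eq:dom} follows.

The last claim is the usual exponential bound for a reflected random walk. Under $\gamma_A^*$ we have $\E e^{\theta S_i}\le1+\kappa\,\E e^{\theta S_{i-1}}$, and hence $\E e^{\theta S_i}\le1/(1-\kappa)$. Apply Markov's inequality and sum over $i\le m$.\hfill$\blacksquare$

\section{Optimal Control under Infinite Horizon}\label{sec:nash}
We prove Theorem~\ref{thm:nash}. In this section the attacker plays $\gamma_A^*$. A message is then lost exactly when its gap is one, so a controller with preview knows all the $\delta_t$. We arrange the longer gaps so that each delivery supplies a new control direction.

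\subsection{Transmission Policy}
For a subspace $\cR\subset\mathbb R^\nu$, let $\phi(\cR)=\max_{|g|=1}\operatorname{dist}(B_ug,\cR)$. If $\cR$ is proper, then
\[
\max_{1\le k\le\nu}\phi(A_u^k\cR)>0.
\]
Otherwise $\cR$ would contain the columns of $A_u^{-1}B_u,\dots,A_u^{-\nu}B_u$, which span $\mathbb R^\nu$. The maximum is continuous on each Grassmannian. By compactness it is at least some $\phi_0>0$ for all proper $\cR$.

The transmitter stores a proper subspace $\cR$, initially $\{0\}$. Call $k\ge2$ \emph{good} if $\phi(A_u^k\cR)\ge\phi_0$. Applying the bound above to $A_u^j\cR$ shows that any $\nu$ consecutive integers $k\ge2$ include a good one. Put $W=\lceil1/p\rceil$ and draw the next gap as follows.
\begin{itemize}
\item With probability $p$, take $k=1$ and replace $\cR$ by $A_u\cR$.
\item Otherwise take $k$ uniformly among the $W$ smallest good values. By a fixed rule, choose a unit vector $g$ with $\operatorname{dist}(B_ug,A_u^k\cR)\ge\phi_0$. Replace $\cR$ by $A_u^k\cR+\operatorname{span}(B_ug)$.
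\end{itemize}
When $\cR$ becomes $\mathbb R^\nu$, a \emph{round} ends. The subspace is reset to $\{0\}$, and a new round begins in the next slot. The first round begins in slot $0$.

Each good value has probability at most $(1-p)/W<p$, so this is a $p$-transmitter. Its gaps are at most $1+W\nu$, and every round contains exactly $\nu$ deliveries.

Let $L_t$ be the number of slots from $t$ through the end of the first round that begins at or after $t$.

\begin{lemma}\label{lem:deadbeat}
Given the schedule, the noise-free plant started from $x$ at time $t$ can be controlled with total infinite-horizon cost at most $CL_t^Cw^{L_t}|x|^2$. If $pw<1$, there is $\eta>0$ with $\sup_t\E(L_t^Cw^{L_t})^{1+\eta}<\infty$.
\end{lemma}
\begin{pf}
Write $L=L_t$ and $x=(z,y)$. For $0\le k\le L$,
\[
\|A_u^{-k}\|\le CL^\nu,\qquad\|A_u^k\|\le CL^\nu w^{L/2}.
\]
Let $t_1<\dots<t_\nu=t+L-1$ be the delivery slots of the round. Let $g_j$ be the vector chosen for slot $t_j$, and let $\cR_j$ be the subspace after that slot, before any reset. With $t_0=t-1$ and $\cR_0=\{0\}$,
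\[
\cR_j=A_u^{t_j-t_{j-1}}\cR_{j-1}\oplus\operatorname{span}(B_ug_j).
\]
Put $r_\nu=-A_u^Lz\in\cR_\nu=\mathbb R^\nu$. For $j=\nu,\dots,1$, decompose
\[
r_j=A_u^{t_j-t_{j-1}}r_{j-1}+a_jB_ug_j,\qquad r_{j-1}\in\cR_{j-1}.
\]
Then $|a_j|\le|r_j|/\phi_0$, and consequently $|r_{j-1}|\le CL^\nu|r_j|$.

Apply $u_{t_j}=a_jg_j$, and zero input in all other slots. The forced response of $z$ equals $r_j$ at time $t_j+1$. At times in $(t_{j-1},t_j]$ it equals $A_u^{-k}(r_j-a_jB_ug_j)$ for some $1\le k\le L$. Thus the unstable coordinate vanishes from time $t+L$ on. Until then, it and the inputs are bounded by $CL^Cw^{L/2}|x|$. The stable coordinate has squared $\ell_2$ norm at most $C(|x|^2+\sum_ja_j^2)$. This proves the cost bound.

For the moment bound, start from the first message at or after slot $t-1$. The round in question ends within $2\nu$ further gaps larger than one. Hence $L_t\le C+Z$, where $Z$ counts the unit gaps that precede the last of these $2\nu$ gaps. Each gap equals one with probability $p$ independently of the past. So $Z$ is negative binomial, with a law that does not depend on $t$, and $\E a^Z<\infty$ for $1\le a<1/p$. Choose $\eta$ with $pw^{1+\eta}<1$.
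\end{pf}

\subsection{Optimal Control with Preview}
Assume $pw<1$. For a fixed schedule, consider the recursion
\begin{align*}
K_t&=-(R+B^\top P_{t+1}B)^{-1}B^\top P_{t+1}A,\\
P_t&=Q+A^\top P_{t+1}A+\delta_tA^\top P_{t+1}BK_t.
\end{align*}
Its solution with terminal value zero is the optimal finite-horizon cost matrix of the noise-free plant. This matrix increases with the horizon and is bounded by Lemma~\ref{lem:deadbeat}. From now on $P_t$ denotes its limit. The limit satisfies the same recursion, and
\begin{equation}\label{eq:moment}
\sup_t\E\|P_t\|^{1+\eta}<\infty.
\end{equation}
Define $\gamma_C^*$ by $u_t=K_tx_t$, and put
\[
\Lambda_T=x_0^\top P_0x_0+\sum_{t<T}\operatorname{tr}(P_{t+1}\Sigma_v).
\]
For any controller, let $\mathcal J_T$ be the expected cost of the first $T$ slots given $\alpha$. Whenever it is finite, completing squares gives
\begin{equation}\label{eq:squares}
\mathcal J_T\ge\Lambda_T-\E[x_T^\top P_Tx_T\mid\alpha],
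\end{equation}
with equality for $\gamma_C^*$. Therefore $J_C^T(\gamma_C^*,\gamma_A^*)\le\E\Lambda_T\le C(T+1)$.

It remains to show that no controller does better. Take one with finite average cost, and write $X_t=\E[|x_t|^2\mid\alpha]$. Lemma~\ref{lem:detect} gives $\sum_{t\le T}\E X_t\le C(T+1)$. Fix $\epsilon\in(0,1)$ and put
\[
T'=\lfloor(1-\epsilon)T\rfloor,\qquad U_T=\min_{T'\le t\le T}\|P_t\|X_t.
\]
Both $\mathcal J_t$ and $\Lambda_t$ are nonnegative and nondecreasing. Applying \eqref{eq:squares} at the minimizing time gives
\[
\mathcal J_T\ge\Lambda_{T'}-\min(\Lambda_{T'},U_T).
\]
By the Cauchy--Schwarz inequality, $U_T$ is at most the product of the averages of $\|P_t\|$ and of $X_t$ over $[T',T]$. For fixed $\epsilon$, both averages have bounded expectation. Hence $U_T/T\to0$ in probability. By \eqref{eq:moment}, $\Lambda_{T'}/T$ is uniformly integrable, so $\E\min(\Lambda_{T'},U_T)=o(T)$. It follows that
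\[
J_C^T\ge\E\Lambda_T-C\epsilon T-o(T),
\]
with $C$ independent of $\epsilon$. Divide by $T$, take the upper limit, and let $\epsilon\to0$. This shows that $\gamma_C^*$ is a best response to $\gamma_A^*$. By Theorem~\ref{thm:dom}, $\gamma_A^*$ is a best response to $\gamma_C^*$. Part (a) is proved.

\subsection{Necessity}
Let $pw\ge1$, so that $w>1$, and take any $p$-transmitter. Given a delivery in slot $\tau$, the next $L$ gaps all equal one with probability $p^L$, and these messages all collide. The schedule depends only on the defender's seed, so Lemma~\ref{lem:growth} gives
\[
\E\bigl[|x_{\tau+1+L}|^2;D_{\tau,L}\bigr]\ge\tfrac12c_0(pw)^L\,\PP(\delta_\tau=1).
\]
Part (b) follows from Lemma~\ref{lem:div}.\hfill$\blacksquare$

\section{Bernoulli Transmission against Arbitrary Attackers}\label{sec:bern}
We prove Theorem~\ref{thm:bern}. Write $q=1-p$. An attacker can concentrate on the slot in which control matters most. The next lemma limits the importance of any single slot. Its proof is a standard use of Blaschke products.

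\begin{lemma}\label{lem:blaschke}
Let $qw<1$, $D\succeq0$ and $H=\sum_{k\ge0}q^k(A_u^k)^\top DA_u^k$. Then $D\preceq(1-q^dM^2)H$.
\end{lemma}
\begin{pf}
Let $\zeta_1,\dots,\zeta_d$ be the roots of the minimal polynomial of $G=\sqrt q\,A_u$. They lie in the open unit disc. Expand
\[
b(\zeta)=\prod_{j=1}^d\frac{\zeta-\zeta_j}{1-\bar\zeta_j\zeta}=\sum_{k\ge0}b_k\zeta^k.
\]
Since $|b|=1$ on the unit circle, $\sum_k|b_k|^2=1$. Also $|b_0|^2=q^dM^2$ and $b(G)=0$. Thus $b_0D^{1/2}z=-\sum_{k\ge1}b_kD^{1/2}G^kz$ for every $z$. The Cauchy--Schwarz inequality gives $|b_0|^2D\preceq(1-|b_0|^2)(H-D)$, which is the claim.
\end{pf}

\subsection{A Constant Gain}
Assume \eqref{eq:robust} and put $r=pq^dM^2$. By \eqref{eq:rho}, $p>\rho_{\min}$ implies $qw<1$. Since $M^2\le w^d$, we have $\rho_{\min}<r<p$.

Inequality \eqref{eq:mare} holds for some $r'<r$, and it passes to $(A_u,B_u)$. Indeed, minimize its quadratic form over $y$ to obtain a positive definite form in $z$, and evaluate the inequality at the minimizer, which is linear in $z$. Call the matrix of the new form $P$. Set
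\begin{align*}
K&=-(B_u^\top PB_u)^+B_u^\top PA_u,\qquad F=A_u+B_uK,\\
D&=A_u^\top PA_u-F^\top PF\succeq0,
\end{align*}
where ${}^+$ denotes the pseudoinverse. This gain minimizes $F^\top PF$, so
\[
\Delta:=P-A_u^\top PA_u+rD\succ0.
\]
Take $H$ from Lemma~\ref{lem:blaschke} and put $P_0=P-(p-r)H$. We have $qA_u^\top HA_u=H-D$, and the lemma states that $pD\preceq(p-r)H$. Substitution gives
\begin{align}
pF^\top PF+qA_u^\top P_0A_u&=P_0-\Delta,\label{eq:l1}\\
pF^\top PF+qA_u^\top PA_u&=P-\Delta-(p-r)D\nonumber\\
&\preceq P-\Delta,\label{eq:l2}\\
pA_u^\top PA_u+qA_u^\top P_0A_u&=P-\Delta+pD-(p-r)H\nonumber\\
&\preceq P-\Delta.\label{eq:l3}
\end{align}
Equation \eqref{eq:l1} is a Lyapunov equation for the stable matrix $\sqrt q\,A_u$. It shows that $\Delta\preceq P_0\preceq P$.

Use $u_t=Kz_t$. Let $V_t=z_t^\top Pz_t$ if the attacker is armed in slot $t$, and $V_t=z_t^\top P_0z_t$ otherwise. Condition on the past and on $\beta_t$, which are independent of $(\alpha_t,v_t)$. An unarmed attacker, an armed one who waits, and an armed one who attacks correspond to \eqref{eq:l1}, \eqref{eq:l2} and \eqref{eq:l3}, respectively. In every case the conditional mean of $V_{t+1}$ is at most
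\[
V_t-z_t^\top\Delta z_t+C\le(1-c)V_t+C.
\]
The constants do not depend on the attacker, so the first assertion follows.

\subsection{Sharpness}
Let $A$ be $M^{1/d}$ times the cyclic permutation matrix of order $d$, and let $B=e_1$. The minimal polynomial is $\zeta^d-M$, and $\rho_{\min}=1-M^{-2}$. Let the attacker make an attempt in every slot divisible by $d$ in which it is armed.

For $j\ge1$, the coordinate $Y_j=e_1^\top x_{jd+1}$ obeys
\[
Y_j=MY_{j-1}+\delta_{jd}u_{jd}+\tilde v_j.
\]
Here $\tilde v_j$ is a combination of $v_{(j-1)d+1},\dots,v_{jd}$ with a fixed variance $\sigma^2>0$. Moreover, $\delta_{jd}=1$ exactly when $\alpha_{(j-1)d}=\dots=\alpha_{jd-1}=0$ and $\alpha_{jd}=1$. By tracking $\alpha_{jd}\in\{1,0\}$, we see that $i$ consecutive slots among $d,2d,\dots$ carry no delivery with probability
\[
\pi_i=\begin{pmatrix}p&q\end{pmatrix}\Theta^i\begin{pmatrix}1\\1\end{pmatrix},\qquad
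\Theta=\begin{pmatrix}p&q\\p(1-q^{d-1})&q\end{pmatrix}.
\]
The matrix $\Theta$ has trace one and determinant $pq^d$. Its spectral radius $\mu$ therefore satisfies $\mu(1-\mu)=pq^d$ and $\mu\ge\max(p,q)$. Also $\pi_i\ge\min(p,q)\mu^i$.

Condition on the schedule and retain the noise that entered after the last delivery in one of these slots. For every controller, this gives
\[
\E Y_j^2\ge\sigma^2\sum_{i=1}^jM^{2(i-1)}\pi_i.
\]
By Lemma~\ref{lem:detect}, finite cost requires $M^{-2}>\mu$. Since $\mu\ge q$, this implies $p>1-M^{-2}$. Since $\mu\ge\frac12$, it also implies $M^{-2}(1-M^{-2})<pq^d$. These are the two inequalities in \eqref{eq:robust}.\hfill$\blacksquare$

\begin{remark}
For $d=1$, condition \eqref{eq:robust} follows from $p(1-p)>\rho_{\min}$, and it protects against all of $\bar\Gamma_A$. For large $d$, the condition of \cite{tang} gives no such protection. Fix $p$ and $M>1$ with $1-M^{-2}<p(1-p)$. The cyclic plant satisfies that condition for every $d$, but it violates \eqref{eq:robust} once $d$ is large.
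\end{remark}

\section{Time to Bus-off under Bounded Cost}\label{sec:limit}
We prove Theorem~\ref{thm:limit}. Both directions compare the probability of guessing a schedule with the growth of the plant during that schedule.

\subsection{Limits for Every Defender}
Realize $\gamma_A^s$ with i.i.d.\ coins of mean $s\le\frac12$, one for each slot. The attacker acts when it is armed and the coin shows one. Let $\cF_t$ be generated by the defender's seed and by the noise and coins before slot $t$.

\begin{lemma}\label{lem:guess}
Let $1\le N\le L$ and $\pi=s^N(1-s)^{L-N}$. On $\{\alpha_{t-1}=1\}$, the following event has conditional probability at least $\pi/2$ given $\cF_t$. In the slots $[t,t+L)$, either $N$ consecutive messages collide, or nothing is delivered and $|x_{t+L}|^2\ge c_0w^L$.
\end{lemma}
\begin{pf}
Condition also on the entire noise sequence. Consider a fictitious continuation from slot $t$ in which $\beta=\alpha$, so that every message collides. It determines a pattern of transmissions. Cut the pattern after its $N$th message or after $L$ slots, whichever comes first.

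Suppose that the coins agree with this pattern. By induction on the slot, the attacker is armed in each of its slots, and the actual run equals the fictitious one. If the pattern has $n\le N$ messages, agreement has probability at least $s^n(1-s)^{L-n}\ge\pi$. This bound holds for every noise sequence. By Lemma~\ref{lem:growth}, $|\tilde x_{t,L}|^2\ge c_0w^L$ has probability at least $\frac12$ given $\cF_t$. Intersecting the two events proves the claim.
\end{pf}

For part (a), take $s=\frac12$ and $N=L$. The proof of the lemma shows that, with conditional probability at least $2^{-L}/2$, nothing is delivered and the state is large. Hence
\[
\E\bigl[|x_{\tau+1+L}|^2;D_{\tau,L}\bigr]\ge\tfrac12c_0(w/2)^L\,\PP(\delta_\tau=1),
\]
and Lemma~\ref{lem:div} applies.

For part (b), take $s=s_*$, $N=\lceil\bar e/e_+\rceil$ and $L=\lceil(N+\sqrt N)/s\rceil$. Let $G_t\in\cF_{t+2L}$ be the event that $N$ consecutive messages collide in $[t,t+2L)$, or that $|x_{t'}|^2\ge c_0w^L$ for some $t'\in(t,t+2L]$. We claim that
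\begin{equation}\label{eq:block}
\PP(G_t\mid\cF_t)\ge\pi/4.
\end{equation}
Let $E_1$ be the event that some message is sent in $[t,t+L)$. Applying Lemma~\ref{lem:guess} just after the first such message gives
\[
\PP(G_t\cap E_1\mid\cF_t)\ge\tfrac\pi2\,\PP(E_1\mid\cF_t).
\]
Let $E_2=\{|\tilde x_{t,L}|^2\ge c_0w^L\}$. Then $E_2\setminus E_1\subset G_t$. So $\PP(G_t\mid\cF_t)\ge\frac\pi2\PP(E_1\cup E_2\mid\cF_t)\ge\pi/4$, as claimed.

Apply \eqref{eq:block} to $j=\lceil N/\pi\rceil$ successive blocks, and put $T=2Lj$. A run of $N$ collisions before slot $T$ implies $\xi\le T$. By Lemma~\ref{lem:detect} and Markov's inequality, some $t\le T$ has $|x_t|^2\ge c_0w^L$ with probability at most $CTw^{-L}$. The constant depends on the defender only through the cost bound. Thus
\begin{equation}\label{eq:tail}
\PP(\xi>T)\le e^{-N/4}+CTw^{-L}.
\end{equation}
Put $\omega=s/(1-s)<1$. By \eqref{eq:theta}, $w^{-1}=\omega^s(1-s)$. Therefore
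\[
w^{-L}=\pi\,\omega^{sL-N}\le\pi\,\omega^{\sqrt N}.
\]
Since $T=O(N^2/\pi)$, the right side of \eqref{eq:tail} tends to zero. Finally, $1/\pi\le w^L$ gives $\log T\le\theta_*\bar e+O(\sqrt{\bar e})$. This proves (b).

\subsection{A Matching Defender}
Choose $s\in(s_*,\frac12)$ so close to $s_*$ that $h(s)/s>\theta e_+$. Note that $h(s)>\log w$. By Stirling's formula, for large $L$ the integers $n=\lfloor sL\rfloor\ge1$ and $\Omega=\binom Ln$ satisfy
\begin{equation}\label{eq:omega}
\Omega>w^L,\qquad\Omega>e^{\theta e_+n}.
\end{equation}
Fix such an $L$. Then choose an integer $W$ so large that
\[
\kappa:=e^{-\theta}\Bigl(1+\frac1W\sum_{j\ge0}\Omega^{-j}e^{\theta e_+(j+1)n}\Bigr)<1.
\]
The controller uses $u_t=-B_u^+A_uz_t$. By the rank condition, a delivery leaves only fresh noise in $z$.

The transmitter works in \emph{cycles}, which begin in slot $0$ and after each delivery. It sends the first message of a cycle in a uniformly chosen one of the first $W$ slots. If that message collides, it divides the subsequent slots into blocks of length $L$. In each block it uses an independent, uniformly chosen set of $n$ slots. The cycle ends at the first delivery.

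Fix an attacker in $\bar\Gamma_A$. Let $Z$ be the number of collisions in a cycle. Let $\cG$ be generated by the attacker's seed, the entire noise sequence and the draws of the earlier cycles. We claim that
\begin{equation}\label{eq:run}
\PP(Z>jn\mid\cG)\le W^{-1}\Omega^{-j}\qquad(j\ge0).
\end{equation}
There are $W\Omega^j$ equally likely schedules for the first $1+jn$ messages. Suppose that two of them both make all these messages collide, and consider the first slot in which they differ. The attacker has the same information there in both runs. One run has a collision in that slot, so the attacker acts in both. In the other run the attempt is wasted. That run has a further message among its first $1+jn$, and the next one is delivered. This contradiction proves \eqref{eq:run}.

\emph{Cost.} A cycle longer than $W+jL$ slots has $Z>jn$. Let $t-a_t$ be the first slot of the cycle containing $t$. Summing \eqref{eq:run} over the possible first slots gives $\PP(a_t\ge i)\le C\Omega^{-i/L}$. Writing $v_t^u$ for the $z$-component of the noise, we have
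\[
z_t=\mathbf 1\{a_t=t\}A_u^tz_0+\sum_{i<t}\mathbf 1\{a_t\ge i\}A_u^iv^u_{t-1-i}.
\]
The indicators may depend on the noise. However, H\"older's inequality and the Gaussian moments give, for each $\eta\in(0,1)$,
\[
\E\bigl[\mathbf 1\{a_t\ge i\}|v^u_{t-1-i}|^2\bigr]\le C_\eta\Omega^{-(1-\eta)i/L}.
\]
By \eqref{eq:omega} we can choose $\eta$ with $\Omega^{(1-\eta)/L}>w$. Since $\|A_u^i\|\le C(1+i)^\nu w^{i/2}$, the $L^2$ norms of the terms have a bounded sum. Hence $\sup_t\E|z_t|^2\le C$ and $J_C^T\le CT$.

\emph{Counter.} Let $Y_i$ be the counter at the end of cycle $i$, with $Y_0=0$. Then $Y_i=\max(0,Y_{i-1}+e_+Z-1)$. By \eqref{eq:run}, $\E[e^{\theta e_+Z}\mid\cG]\le\kappa e^\theta$. So $\E e^{\theta Y_i}\le1+\kappa\,\E e^{\theta Y_{i-1}}$, and hence $\E e^{\theta Y_i}\le1/(1-\kappa)$.

The largest counter value in cycle $i$ is $Y_{i-1}+e_+Z$. It reaches $\bar e$ with probability at most $e^\theta e^{-\theta\bar e}/(1-\kappa)$. The first $m$ messages lie in the first $m$ cycles, so a union bound proves (c).\hfill$\blacksquare$

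\begin{remark}
An actuator buffer, as in packetized predictive control \cite{quevedo}, supplies the rank condition for every stabilizable plant. Let a message carry $\nu$ input vectors, indexed by $j=0,\dots,\nu-1$, and let the actuator add vector $j$ to its output $j$ slots later. This is again a plant of the form \eqref{eq:plant}, with the pending outputs $b_1,\dots,b_{\nu-1}$ as additional stable states. Its unstable coordinate is $z+\sum_jA_u^{-j}B_ub_j$. The corresponding input matrix $[B_u,A_u^{-1}B_u,\dots,A_u^{1-\nu}B_u]$ has full row rank. The noise still excites every unstable mode, which is all that Lemma~\ref{lem:growth} needs. Thus all three parts of Theorem~\ref{thm:limit} apply to the enlarged plant, with the input cost charged on the message.
\end{remark}

\section{Application to the CAN Error Counter}\label{sec:app}
The CAN penalty is $e_+=8$. Under $\gamma_A^*$, the counter of a $p$-transmitter has negative drift exactly when $p<1/9$. For an unstable scalar plant, $\rho_{\min}=1-1/w$. The table lists the values of $w$ for which each result gives both bounded cost and a bus-off time exponential in $\bar e$.
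\begin{center}
\begin{tabular}{lll}
\hline
Result & Attacker & Range\\
\hline
Condition of \cite{tang} & $\gamma_A^*$ & $w<81/73$\\
Theorems~\ref{thm:dom} and~\ref{thm:bern} & all of $\bar\Gamma_A$ & $w<9/8$\\
Theorem~\ref{thm:limit} & all of $\bar\Gamma_A$ & $w<2$\\
Theorems~\ref{thm:dom} and~\ref{thm:nash} & $\gamma_A^*$ & every $w$\\
\hline
\end{tabular}
\end{center}
At $w=1.1$, the Bernoulli transmitter needs $p>1/11$, and the exponent in Theorem~\ref{thm:dom} is below $0.05$. The optimal exponent is $\theta_*\approx0.62$. At $w=1.5$ it is $\theta_*\approx0.36$. These are asymptotic rates, and we have not optimized the constants that matter at a fixed threshold.

The adaptive cruise control model of \cite{tang} has $w=1$, and hence $\rho_{\min}=0$. Theorem~\ref{thm:bern} shows that, for every $p\in(0,1)$, a constant gain gives it bounded cost against all of $\bar\Gamma_A$.

\section{Conclusion}\label{sec:con}
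With a planned schedule that the controller knows, every stabilizable plant admits a bus-off equilibrium of bounded cost. An attacker who departs from equilibrium imposes a limit that no defender can avoid. Bounded cost then requires $\varrho(A)^2<2$, and for an unstable plant the typical time to bus-off has exponent at most $\theta_*$. Both limits are tight when one message can cancel the unstable modes. For other plants without an actuator buffer, Theorem~\ref{thm:bern} gives a sufficient condition, and the exact worst-case limit remains open.

\appendices
\section{The Need for Preview}
Let $A=\operatorname{diag}(2,4)$ and $B=(1,1)^\top$, so that $w=16$. With preview, Theorem~\ref{thm:nash} gives finite equilibrium cost for every $p<1/16$. We show that without preview the cost against $\gamma_A^*$ is infinite for every $p$ and every $p$-transmitter. By Theorem~\ref{thm:nash}(b), we may assume $p<1/16$.

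For $x=(a,b)$ put $\psi(x)=b-a$, so that $\psi(B)=0$. We first note that
\begin{equation}\label{eq:exc}
|\psi(A^kx)|=2^k|2^kb-a|\ge2^{k-2}|\psi(x)|
\end{equation}
for all $k\ge1$ with at most one exception. Indeed, two exceptions $k<k'$ would give $(2^{k'}-2^k)|b|<|\psi(x)|/2$ and $(2^k-1)|b|>3|\psi(x)|/4$. These are incompatible, since $2^{k'}-2^k\ge2^k$.

Let $\sigma_i$ be the slot after the $i$th delivery. Without preview, $x_{\sigma_i}$ is determined by the earlier gaps and noise. Given these, the next gap $k$ is at least $4$ and satisfies \eqref{eq:exc} for $x=x_{\sigma_i}$ with probability at least $1-4p>3/4$. On that event $\sigma_{i+1}=\sigma_i+k$, and $\psi(x_{\sigma_{i+1}})$ equals $\psi(A^kx_{\sigma_i})$ plus conditionally centered noise. Hence $m_i=\E[(2/3)^{\sigma_i}\psi(x_{\sigma_i})^2]$ satisfies
\[
m_{i+1}\ge\tfrac34\min_{k\ge4}\bigl\{4^{k-2}(2/3)^k\bigr\}\,m_i\ge m_i.
\]
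Also $m_1>0$, because $\Sigma_v\succ0$. It follows that
\[
\sum_t(2/3)^t\,\E\psi(x_t)^2\ge\sum_im_i=\infty.
\]
By Lemma~\ref{lem:detect}, a finite average cost would make the left side finite.\hfill$\blacksquare$

\begin{thebibliography}{99}
\bibitem{cho} K.-T. Cho and K. G. Shin, ``Error handling of in-vehicle networks makes them vulnerable,'' in \emph{Proc. ACM CCS}, 2016.
\bibitem{tang} J. Tang, S. Shao, J. Song, and A. Gupta, ``Nash equilibrium control policy against bus-off attacks in CAN networks,'' arXiv:2111.04950, 2021.
\bibitem{sinopoli} B. Sinopoli, L. Schenato, M. Franceschetti, K. Poolla, M. I. Jordan, and S. S. Sastry, ``Kalman filtering with intermittent observations,'' \emph{IEEE Trans. Autom. Control}, vol. 49, no. 9, 2004.
\bibitem{schenato} L. Schenato, B. Sinopoli, M. Franceschetti, K. Poolla, and S. S. Sastry, ``Foundations of control and estimation over lossy networks,'' \emph{Proc. IEEE}, vol. 95, no. 1, 2007.
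\bibitem{adhikary} S. Adhikary, I. Koley, A. Sain, S. Das, S. Saha, and S. Dey, ``Concealing CAN message sequences to prevent schedule-based bus-off attacks,'' arXiv:2306.09206, 2023.
\bibitem{depersis} C. De Persis and P. Tesi, ``Input-to-state stabilizing control under denial-of-service,'' \emph{IEEE Trans. Autom. Control}, vol. 60, no. 11, 2015.
\bibitem{cetinkaya17} A. Cetinkaya, H. Ishii, and T. Hayakawa, ``Networked control under random and malicious packet losses,'' \emph{IEEE Trans. Autom. Control}, vol. 62, no. 5, 2017.
\bibitem{cetinkaya20} A. Cetinkaya, K. Kikuchi, T. Hayakawa, and H. Ishii, ``Randomized transmission protocols for protection against jamming attacks in multi-agent consensus,'' arXiv:1802.01281, 2018.
\bibitem{costa} O. L. V. Costa, M. D. Fragoso, and R. P. Marques, \emph{Discrete-Time Markov Jump Linear Systems}. Springer, 2005.
\bibitem{park} S. Y. Park and A. Sahai, ``Intermittent Kalman filtering: Eigenvalue cycles and nonuniform sampling,'' in \emph{Proc. American Control Conference}, 2011.
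\bibitem{ramnarayan} G. Ramnarayan, G. Ranade, and A. Sahai, ``Side-information in control and estimation,'' in \emph{Proc. IEEE ISIT}, 2014.
\bibitem{quevedo} D. E. Quevedo and D. Ne\v{s}i\'c, ``Input-to-state stability of packetized predictive control over unreliable networks affected by packet-dropouts,'' \emph{IEEE Trans. Autom. Control}, vol. 56, no. 2, 2011.
\end{thebibliography}
\end{document}
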